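\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\re}{\operatorname{Re}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Exact Convergence Conditions for\\ Q($\lambda$) with Off-Policy Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give exact convergence conditions for the online Q($\lambda$) algorithm of
Harutyunyan et al. With target policy $\pi$ and behavior policy $\mu$, policy
evaluation converges for all steady update rates if and only if
$\gamma P^{\max(\pi,\lambda\mu)}$ has spectral radius at most one. We also
compute the exact worst-case tradeoff between $\lambda$, the distance $\epsilon$
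between the policies, and the imbalance of the rates. For unrestricted imbalance
it is $\lambda\epsilon\le 2(1-\gamma)/\gamma$, twice the known range. For bounded
imbalance and fixed $\lambda<1$ the range has order $\sqrt{1-\gamma}$. In
control, we prove the conjecture that slowly averaged greedy targets obey the
same tradeoff as policy evaluation. For greedy targets with arbitrary stepsizes
the threshold is instead $\lambda(1+\epsilon/2)=(1-\gamma)/\gamma$.
\end{abstract}

\section{Introduction}

Off-policy reinforcement learning estimates the value of a \emph{target} policy
$\pi$ from the trajectories of a \emph{behavior} policy $\mu$. Most multi-step
methods shorten or reweight the eligibility trace where the two policies
disagree. Harutyunyan et al.~\cite{hbsm} showed that this is not always
necessary. With $\epsilon=\max_x\|\pi(\cdot|x)-\mu(\cdot|x)\|_1$, their algorithm
converges with uncut traces when
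\begin{equation}\label{eq:old}
\lambda\epsilon<\frac{1-\gamma}{\gamma}\quad\text{(policy evaluation)},
\qquad
\lambda<\frac{1-\gamma}{2\gamma}\quad\text{(control)}.
\end{equation}
To our knowledge these bounds, together with the pointwise condition
$\lambda\mu\le\pi$ of~\cite{retrace}, remain the best published guarantees for
the algorithm; see~\cite{ok} for a recent account. They all require the expected
return operator to contract. An algorithm with small stepsizes needs less, and
what it needs depends on the relative rates at which state-action pairs are
updated.

In policy evaluation, we give a condition on the environment and the policies
that is necessary and sufficient for convergence under all steady rates. Rates
are steady, for instance, when episodes are identically distributed and all pairs
share one stepsize. The condition yields the exact $\lambda$--$\epsilon$ tradeoff
$\lambda\epsilon\le2(1-\gamma)/\gamma$. We then find the exact tradeoff when the
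rates differ by at most a factor $\kappa$. The largest safe value of
$\lambda\epsilon$ has order $(1-\gamma)+\sqrt{(1-\gamma)(1-\lambda)}/\kappa$ for
$\gamma$ near one, so the gain over~\eqref{eq:old} can be arbitrarily large.

In control, Harutyunyan et al.\ conjectured that their tradeoff carries over when
the target policy changes slowly and becomes greedy, for example by averaging
past greedy policies. We prove this for averaged targets, on the whole enlarged
range. They also asked for an $\epsilon$-dependent bound for greedy targets, and
whether every $\lambda$ is safe for some $\epsilon>0$. Under their stepsize
conditions, with history-dependent stepsizes allowed, we find the exact bound. It
answers the last question negatively.

We begin with notation and the operators involved, then recall the algorithm and
state the results. The convergence proofs come next, followed by the matching
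counterexamples and a comparison with earlier work.

\section{Preliminaries}

Let $(\X,\A,\gamma,P,r)$ be a finite Markov Decision Process (MDP) with
$\gamma\in(0,1)$, and let $\lambda\in(0,1]$. Episodes end in an absorbing state
of value zero. We leave that state out of $\X$, so $P(\cdot|x,a)$ may sum to less
than one. A policy is \emph{proper} if it ends the episode almost surely (a.s.)
from every pair $(x,a)$.

For any complex function $m$ on $\X\times\A$, define
\[
(P^mQ)(x,a)=\sum_{x',a'}P(x'|x,a)\,m(x',a')\,Q(x',a').
\]
A policy is identified with the function $(x,a)\mapsto\pi(a|x)$. Operations on
functions are pointwise, and a function inside a matrix product stands for a
diagonal matrix. The Bellman operator $\T^\pi Q=r+\gamma P^\pi Q$ has fixed point
$Q^\pi$. We write $\E_\pi Q(x,\cdot)=\sum_a\pi(a|x)Q(x,a)$ and
$V^\pi(x)=\E_\pi Q^\pi(x,\cdot)$. The optimal values are $Q^*$ and $V^*$, and
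$\textsc{Greedy}(Q)$ is the set of policies that are greedy for $Q$.

The \emph{distance} between two policies is
$\max_x\|\pi(\cdot|x)-\mu(\cdot|x)\|_1$. Throughout, $\epsilon\in[0,2]$ is a
bound on this distance and
\[
\delta=\epsilon/2 .
\]
We write $\|\cdot\|$ for the supremum norm and $\rho$ for the spectral radius. A
matrix is \emph{stable} if all its eigenvalues have negative real part. We use
two standard facts about a nonnegative matrix $K$ \cite[Ch.~8]{hj}: $\rho(K)$ is
an eigenvalue of $K$, and $\rho(M)\le\rho(K)$ whenever $|M|\le K$ entrywise.

\section{Return and Comparison Operators}\label{sec:ops}

Let $B=(I-\lambda\gamma P^\mu)^{-1}$ and $A=B(I-\gamma P^\pi)$. The corrected
return operator of~\cite{hbsm} is
\begin{equation}\label{eq:R}
\R Q=Q+B(\T^\pi Q-Q)=Q-A(Q-Q^\pi).
\end{equation}
Our conditions are expressed through the nonnegative \emph{comparison operators}
\[
K_\theta=\gamma P^{\pi+\theta(\lambda\mu-\pi)_+}\quad(\theta\ge0),
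\qquad\text{so that}\qquad K_1=\gamma P^{\max(\pi,\lambda\mu)}.
\]
Since $(\lambda\mu-\pi)_+\le\lambda(\mu-\pi)_+$, bounding row sums gives
\begin{equation}\label{eq:rows}
\rho(K_\theta)\le\gamma(1+\theta\lambda\delta).
\end{equation}

Contraction of $\R$ cannot give our results, in any norm. Take two states $\pm1$,
let $\pi$ switch state and $\mu$ stay, and continue the episode with probability
$p$. The function that maps $(x,a)$ to the next state is an eigenvector of $I-A$
with eigenvalue $-\gamma p(1+\lambda)/(1-\lambda\gamma p)$. For $p$ near one this
is below $-1$ as soon as $\lambda>(1-\gamma)/(2\gamma)$, which is the limit
in~\eqref{eq:old} for $\epsilon=2$.

\section{Algorithm}

We study the online every-visit algorithm of~\cite{hbsm}, recalled as
Algorithm~1.

\begin{algorithm}
\caption{Q($\lambda$) with off-policy corrections \cite{hbsm}}
\begin{algorithmic}
\FOR{$k=1,2,\dots$}
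\STATE Draw $(x_0,a_0)$ from $\nu_k$ and follow $\mu_k$ until absorption at time $T_k$
\STATE $Q\gets Q_k$, \quad $e\gets0$
\FOR{$t=0,\dots,T_k-1$}
\STATE $e\gets\lambda\gamma e+\mathbf 1_{(x_t,a_t)}$
\STATE $Q\gets Q+\alpha_k e\,\big[r(x_t,a_t)+\gamma\E_{\pi_k}Q(x_{t+1},\cdot)-Q(x_t,a_t)\big]$
\ENDFOR
\STATE $Q_{k+1}\gets Q$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The policies, the start distribution $\nu_k$ and the stepsizes
$\alpha_k(x,a)\in[0,1]$ may depend on the history $\F_k$ before episode $k$. Let
$d_k(x,a)$ be the expected number of visits to $(x,a)$ in that episode, given
$\F_k$. We always make the three assumptions of~\cite{hbsm}, reading the second
as uniform in $k$. Almost surely, for all $(x,a)$:
\begin{enumerate}
\item $d_k(x,a)$ is bounded below by a positive constant;
\item $\E[T_k^2\,|\,\F_k]$ is bounded above by a constant;
\item $\sum_k\alpha_k(x,a)=\infty$ and $\sum_k\alpha_k(x,a)^2<\infty$.
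\end{enumerate}

Let $h_k>0$ be a deterministic sequence with $h_k\to0$ and $\sum_kh_k=\infty$,
and put $\Lambda_k=\alpha_kd_k/h_k$. A run has \emph{steady rates} $\Lambda$ if,
for some such sequence, $\Lambda_k$ converges a.s.\ to a positive function
$\Lambda$. Its \emph{imbalance} is $\max\Lambda/\min\Lambda$. For example, let
$\mu$ and $\nu$ be fixed, so that $d_k=d$. A single stepsize $\alpha_k\equiv h_k$
gives $\Lambda=d$. The stepsizes $1/(1+\text{number of visits in earlier
episodes})$ give $\Lambda\equiv1$, by the law of large numbers.

We say that the algorithm \emph{diverges} if, for Lebesgue-almost every initial
$Q_1$, the sequence $(Q_k)$ is a.s.\ unbounded. Our main result characterizes
convergence on each MDP.

\begin{theorem}\label{thm:eval}
Fix an MDP and policies $\pi_k=\pi$, $\mu_k=\mu$.
\begin{itemize}
\item[(a)] If $\rho(K_1)\le1$, then $Q_k\to Q^\pi$ a.s.\ in every run with steady
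rates.
\item[(b)] If $\rho(K_1)>1$, then for every fixed start distribution satisfying
Assumptions 1--2 there is a positive function $w$ such that the algorithm with
$\alpha_k=w/k$ diverges.
\item[(c)] If $\rho(K_2)<1$, then $Q_k\to Q^\pi$ a.s., whether or not the rates
are steady.
\end{itemize}
\end{theorem}

By~\eqref{eq:rows}, part (c) contains Theorem~1 of~\cite{hbsm}, and part (a)
applies whenever $\lambda\epsilon\le2(1-\gamma)/\gamma$. To state the worst case
over MDPs, define for $\kappa\in[1,\infty)$
\begin{equation}\label{eq:G}
G_\kappa=\sup_{t\ge0}\left[
\frac{(1-\delta)\sqrt{1+\lambda^2t^2}+\delta}{\sqrt{1+t^2}}
+\frac{\lambda\delta\kappa t}{\sqrt{1+\kappa^2t^2}}\right],
\end{equation}
and let $G_\infty=1+\lambda\delta$. Clearly $G_\kappa\le G_\infty$, and taking
$t=\kappa^{-1/2}$ shows that $G_\kappa\to G_\infty$ as $\kappa\to\infty$.

\begin{theorem}\label{thm:tradeoff}
Let $\kappa\in[1,\infty]$. If $\gamma G_\kappa\le1$, then $Q_k\to Q^\pi$ a.s.\ for
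every MDP, all fixed policies at distance at most $\epsilon$, and all steady rates
of imbalance at most $\kappa$. If $\gamma G_\kappa>1$, there is such an instance
on which the algorithm diverges with the single stepsize $\alpha_k\equiv c/k$, for
every $c\in(0,1-\lambda\gamma)$.
\end{theorem}

In control we first consider \emph{averaged targets},
\begin{equation}\label{eq:avg}
\pi_{k+1}=(1-\beta_k)\pi_k+\beta_kg_k,\qquad g_k\in\textsc{Greedy}(Q_k),
\end{equation}
with $\beta_k\in[0,1]$, $\sum_k\beta_k=\infty$ and $\beta_k/h_k\to0$. The choice
$\beta_k=1/k$ is the average of past greedy policies proposed in~\cite{hbsm}. It
is allowed when $h_k=k^{-a}$ with $1/2<a<1$.

\begin{theorem}\label{thm:avg}
Let the targets follow~\eqref{eq:avg}. Suppose that $\mu_k=\mu[\pi_k]$ and
$\Lambda_k-\Lambda[\pi_k]\to0$ a.s., where the proper policy $\mu[\pi]$ and the
positive function $\Lambda[\pi]$ depend continuously on $\pi$. If for every $\pi$
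the triple $(\pi,\mu[\pi],\Lambda[\pi])$ meets the convergence condition of
Theorem~\ref{thm:eval}(a) or of Theorem~\ref{thm:tradeoff}, then $Q_k\to Q^*$ a.s.

In particular, this holds if $\mu[\pi]$ is always within distance $\epsilon$ of
$\pi$ and $\lambda\epsilon\le2(1-\gamma)/\gamma$. For any larger
$\lambda\epsilon$, there is an instance in which $(Q_k)$ is unbounded with
positive probability.
\end{theorem}

With a fixed start distribution and a single stepsize, the continuity hypothesis
holds for a fixed proper behavior policy. It also holds for the mixture
$\mu[\pi]=(1-\delta)\pi+\delta\mu_0$ with $\delta>0$ and $\mu_0$ proper. Our last
result concerns greedy targets and does not require steady rates.

\begin{theorem}\label{thm:greedy}
Let $\pi_k\in\textsc{Greedy}(Q_k)$, and let each $\mu_k$ be within distance
$\epsilon$ of $\pi_k$. If
\[
\lambda\Big(1+\frac\epsilon2\Big)<\frac{1-\gamma}{\gamma},
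\]
then $Q_k\to Q^*$ a.s. If $\epsilon>0$ and the reverse strict inequality holds,
there is such a run, satisfying Assumptions 1--3, that fails to converge with
positive probability.
\end{theorem}

\subsubsection{Discussion}
The region in Theorem~\ref{thm:tradeoff} has a simple form up to a constant. We
show in Section~\ref{sec:eval} that, with
\[
b^*=\max\left\{\frac{1-\gamma}{\gamma},\
\frac1\kappa\sqrt{\frac{2(1-\gamma)(1-\lambda^2)}{\gamma}}\right\},
\]
\begin{equation}\label{eq:order}
\lambda\epsilon\le2b^*\quad\Longrightarrow\quad\gamma G_\kappa\le1
\quad\Longrightarrow\quad\lambda\epsilon\le24\,b^* .
\end{equation}
For $\gamma=0.99$ and $\lambda=0.8$, condition~\eqref{eq:old} allows $\epsilon$ up
to about $0.0126$. Theorem~\ref{thm:tradeoff} allows $0.0252$ for all steady
rates, and at least $0.21$ for equal rates.

At $\epsilon=2$, Theorem~\ref{thm:greedy} recovers the control bound
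in~\eqref{eq:old}, and it improves that bound for every $\epsilon<2$. It also
shows that no $\epsilon>0$ is safe under Assumptions 1--3 alone once
$\lambda\ge(1-\gamma)/\gamma$. In the setting of Theorem~\ref{thm:avg}, every
$\lambda$ is safe for some $\epsilon>0$.

\section{Analysis}

With steady rates, the mean dynamics of the error $y=Q-Q^\pi$ are
$\dot y=-\Lambda Ay$. We first decide when this system is stable, and then give
two deterministic estimates for control. Section~\ref{sec:online} transfers these
facts to Algorithm~1.

\subsection{Stability for policy evaluation: Q$^\pi$($\lambda$)}\label{sec:eval}

The key step removes the resolvent $B$ from the eigenvalue problem. What remains
is a one-step operator whose weights interpolate between $\pi$ and $\lambda\mu$.

\begin{lemma}\label{lem:reduce}
Let $\Lambda>0$ and $\re s\ge0$, and put
\[
m_s=\frac{\Lambda\pi+s\lambda\mu}{\Lambda+s}.
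\]
Then $s$ is an eigenvalue of $-\Lambda A$ if and only if $1$ is an eigenvalue of
$\gamma P^{m_s}$. This never happens for $s=0$.
\end{lemma}

\begin{proof}
Multiplying $P^m$ on the right by a function $f$ gives $P^{mf}$. Hence
\begin{align*}
B^{-1}\Lambda^{-1}(sI+\Lambda A)
&=(I-\lambda\gamma P^\mu)(s/\Lambda)+I-\gamma P^\pi\\
&=(I-\gamma P^{m_s})(1+s/\Lambda),
\end{align*}
and $1+s/\Lambda$ is invertible. Finally, $m_0=\pi$ and $\rho(\gamma P^\pi)<1$.
\qed
\end{proof}

\begin{lemma}\label{lem:iff}
If $\rho(K_1)\le1$, then $-\Lambda A$ is stable for every $\Lambda>0$. If
$\rho(K_1)>1$, then $-\Lambda A$ has eigenvalue $1$ for some $\Lambda>0$.
\end{lemma}

\begin{proof}
Let $\rho(K_1)\le1$, and suppose that $s$ is an eigenvalue with $\re s\ge0$. The
quantity
\[
|m_s|^2=\frac{\Lambda^2\pi^2+2\Lambda(\re s)\,\pi\lambda\mu+|s|^2(\lambda\mu)^2}
{\Lambda^2+2\Lambda\re s+|s|^2}
\]
is an average of $\pi^2$, $\pi\lambda\mu$ and $(\lambda\mu)^2$, with positive
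weight on $\pi^2$. So $|m_s|\le\pi$ where $\lambda\mu\le\pi$, and
$|m_s|<\lambda\mu$ elsewhere. Hence $|\gamma P^{m_s}|\le K_{\theta_0}$ entrywise
for some $\theta_0\in[0,1)$, and Lemma~\ref{lem:reduce} gives
$\rho(K_{\theta_0})\ge1$. By monotonicity, $\rho(K_\theta)=1$ for all
$\theta\in[\theta_0,1]$. The polynomial $\det(I-K_\theta)$ then vanishes on an
interval. This is impossible, since it is nonzero at $\theta=0$.

Now let $\rho(K_1)>1$. For $f\in[0,1]^{\X\times\A}$ consider
$\rho(\gamma P^{f\pi+(1-f)\lambda\mu})$, which is continuous in $f$. It is below
$1$ at $f\equiv1$, and above $1$ when $f$ is the indicator of
$\{\pi\ge\lambda\mu\}$. The open cube is dense and connected, so the value $1$ is
taken at some $f$ with $0<f<1$. For $\Lambda=f/(1-f)$ we have
$m_1=f\pi+(1-f)\lambda\mu$. The nonnegative matrix $\gamma P^{m_1}$ therefore has
eigenvalue $1$, and Lemma~\ref{lem:reduce} applies.
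\qed
\end{proof}

A bound on the imbalance restricts how much the interpolation in $m_s$ can differ
between actions.

\begin{lemma}\label{lem:kappa}
Let $\mu$ be proper and within distance $\epsilon$ of $\pi$, and let $\Lambda$
have imbalance at most $\kappa$. If $\gamma G_\kappa\le1$, then $-\Lambda A$ is
stable.
\end{lemma}

\begin{proof}
As $G_\kappa\le G_\infty$, we may take $\kappa$ finite. Fix a state $x$. First let
$s$ be purely imaginary, and put $t=|s|/\max\Lambda$ and
$t_a=|s|/\Lambda(x,a)\in[t,\kappa t]$. Splitting off the common part
$\min(\pi,\mu)$ of the two policies gives, at $(x,a)$,
\[
|m_s|\le\frac{\min(\pi,\mu)\sqrt{1+\lambda^2t_a^2}+(\pi-\mu)_+
+(\mu-\pi)_+\lambda t_a}{\sqrt{1+t_a^2}} .
\]
The coefficients of $\min(\pi,\mu)$ and $(\pi-\mu)_+$ are nonincreasing in $t_a$,
and that of $(\mu-\pi)_+$ is increasing. Summing over $a$ therefore gives at most
the bracket in~\eqref{eq:G}, with $\delta$ replaced by
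$\frac12\|\pi(\cdot|x)-\mu(\cdot|x)\|_1$. The bracket is nondecreasing in
$\delta$, because $\sqrt{1+\lambda^2t^2}\le1+\lambda t$ and $\kappa\ge1$. Thus
\begin{equation}\label{eq:gain}
\sum_a|m_s(x,a)|\le G_\kappa .
\end{equation}
For any numbers $\zeta_a$ of modulus one, the rational function
$s\mapsto\sum_a\zeta_am_s(x,a)$ is bounded on $\re s\ge0$. By the maximum
principle its modulus there is at most $G_\kappa$. So~\eqref{eq:gain} holds for
all $\re s\ge0$.

Suppose that $-\Lambda A$ is not stable. By Lemma~\ref{lem:reduce},
$z=\gamma P^{m_s}z$ for some $z$ with $\|z\|=1$ and some $s\ne0$ with
$\re s\ge0$. On the set $S=\{|z|=1\}$,
\[
1\le\sum_{x'}P(x'|x,a)\,\gamma\sum_{a'}|m_s(x',a')|\,|z(x',a')|\le1 .
\]
Equality forces $\sum_{x'}P(x'|x,a)=1$, and $(x',a')\in S$ whenever
$P(x'|x,a)m_s(x',a')\ne0$. Moreover $m_s\ne0$ wherever $\mu>0$. So a trajectory of
$\mu$ started in $S$ never ends, contradicting properness.
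\qed
\end{proof}

\begin{proof}[of~\eqref{eq:order}]
Let $\chi=(1-\gamma)/\gamma$, so that $\gamma G_\kappa\le1$ means
$G_\kappa-1\le\chi$. The case $\kappa=\infty$ is immediate. Otherwise put
$\tau=t/\sqrt{1+t^2}$ and $q=1-\lambda^2+\delta\lambda^2$. The first term
in~\eqref{eq:G} is
\[
(1-\delta)\sqrt{1-(1-\lambda^2)\tau^2}+\delta\sqrt{1-\tau^2}
\ \in\ [\,1-q\tau^2,\ 1-q\tau^2/2\,].
\]
The second lies between $\lambda\delta\kappa\tau/\sqrt{1+\kappa^2\tau^2}$ and
$\lambda\delta\min(1,\kappa\tau)$. Hence $G_\kappa-1\le\lambda\delta$, and also
$G_\kappa-1\le(\lambda\delta\kappa)^2/(2-2\lambda^2)$ if $\lambda<1$. This proves
the first implication. For $u=\kappa\tau\le1/2$, the lower bounds give
$G_\kappa-1\ge\lambda\delta u/3-(1-\lambda^2)u^2/\kappa^2$. Take the largest
$u\le1/2$ for which the subtracted term is at most $\chi$. Then
$G_\kappa-1\le\chi$ implies $\lambda\delta\le6\chi/u\le12b^*$.
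\qed
\end{proof}

For rates that are not steady we use a weighted contraction.

\begin{lemma}\label{lem:weighted}
If $\rho(K_2)<1$, there are a function $v>0$ and a number $\eta<1$ such that
$|Q-Q^\pi|\le bv$ implies $|\R Q-Q^\pi|\le\eta bv$, for all $b\ge0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:R}, $\R Q-Q^\pi=\gamma BP^{\pi-\lambda\mu}(Q-Q^\pi)$. Also
$K_2=\gamma P^{|\pi-\lambda\mu|}+\lambda\gamma P^\mu$. For
$v=(I-K_2)^{-1}\mathbf1\ge\mathbf 1$ this gives
$\gamma BP^{|\pi-\lambda\mu|}v=v-B\mathbf1\le(1-1/\|v\|)v$.
\qed
\end{proof}

\subsection{Estimates for control: Q$^*$($\lambda$)}

Averaged targets become optimal as soon as they are evaluated accurately. The
argument is that of conservative policy iteration~\cite{kl}.

\begin{lemma}\label{lem:improve}
Under~\eqref{eq:avg}, if $u_k=\|Q_k-Q^{\pi_k}\|\to0$, then $Q_k\to Q^*$.
\end{lemma}

\begin{proof}
Put $\ell_k=V^*-V^{\pi_k}\ge0$ and $c_k=\max_aQ^{\pi_k}(\cdot,a)-V^{\pi_k}\ge0$.
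Since $Q^{\pi_k}\ge Q^*-\gamma\|\ell_k\|$, we have
$c_k\ge\ell_k-\gamma\|\ell_k\|$. Let $P_{k+1}$ be the state transition matrix of
$\pi_{k+1}$. The Bellman equations give
\[
V^{\pi_{k+1}}-V^{\pi_k}
=\beta_k(I-\gamma P_{k+1})^{-1}\big(\E_{g_k}Q^{\pi_k}-V^{\pi_k}\big).
\]
The last factor is at least $c_k-2u_k$. The inverse dominates $I$ entrywise and
has row sums at most $1/(1-\gamma)$. Therefore
\[
\|\ell_{k+1}\|\le\big(1-(1-\gamma)\beta_k\big)\|\ell_k\|+2\beta_ku_k/(1-\gamma).
\]
As $\sum_k\beta_k=\infty$ and $u_k\to0$, we get $\ell_k\to0$, and so
$Q^{\pi_k}\to Q^*$.
\qed
\end{proof}

For greedy targets, we measure overestimation and underestimation on different
scales.

\begin{lemma}\label{lem:box}
Let $\pi\in\textsc{Greedy}(Q)$, let $\mu$ be within distance $2\delta$ of $\pi$,
and put $\eta=\gamma(1+\lambda\delta)/(1-\lambda\gamma)$. For every $b\ge0$,
\[
-b\le Q-Q^*\le\delta b\quad\Longrightarrow\quad
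-\eta b\le\R Q-Q^*\le\delta\eta b .
\]
\end{lemma}

\begin{proof}
Let $y=Q-Q^*$ and $g(x)=\max_aQ(x,a)-V^*(x)\in[-b,\delta b]$. From~\eqref{eq:R},
\begin{equation}\label{eq:f}
\R Q-Q^*=\gamma BPf,\qquad f(x)=g(x)-\lambda\E_\mu y(x,\cdot),
\end{equation}
where $(Pf)(x,a)=\sum_{x'}P(x'|x,a)f(x')$. Clearly $f\ge-(1+\lambda\delta)b$.
Every greedy action has $y(x,a)\ge g(x)$, and $\mu$ gives these actions
probability at least $1-\delta$. Hence $\E_\mu y\ge(1-\delta)g-\delta b$, and
\[
f\le(1-\lambda+\lambda\delta)\delta b+\lambda\delta b=(1+\lambda\delta)\delta b .
\]
The matrix $\gamma BP$ is nonnegative, with row sums at most
$\gamma/(1-\lambda\gamma)$.
\qed
\end{proof}

\subsection{Online Convergence}\label{sec:online}

The next lemmas are variants of standard stochastic approximation
arguments~\cite{bt,borkar}. We prove them because we need updates within an
episode, an asymmetric norm, and divergence. Write $\bar Q=(Q,1)$ and
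$\bar\alpha_k=\|\alpha_k\|$, and let $\R_k$ be the operator~\eqref{eq:R} for
$\pi_k$ and $\mu_k$. The letter $C$ denotes constants independent of $k$.

\begin{lemma}\label{lem:episode}
Given its trajectory, episode $k$ applies the affine map
\[
Q\mapsto Q+\alpha_kd_k(\R_kQ-Q)+E_k\bar Q,\qquad E_k=W_k+U_k,
\]
where $\E[W_k|\F_k]=0$, $\|W_k\|\le C\bar\alpha_kT_k$ and
$\|U_k\|\le(C\bar\alpha_kT_k)^2e^{C\bar\alpha_kT_k}$. The series
\[
\sum_k\bar\alpha_k^2T_k^2,\qquad
\sum_k\bar\alpha_k\big(T_k-\E[T_k|\F_k]\big),\qquad
\sum_kE_ku_k
\]
converge a.s., for any bounded sequence of $\F_k$-measurable vectors $u_k$.
\end{lemma}

\begin{proof}
Step $t$ multiplies $\bar Q$ by $I+\alpha_kJ_t$, where $J_t$ has zero last row.
Since $\|e\|\le1/(1-\lambda\gamma)$, we have $\|J_t\|\le C$. The product of these
matrices is $I+\alpha_k\sum_tJ_t+U_k$, with $U_k$ bounded as stated. For fixed
$Q$, the vector $\sum_tJ_t\bar Q$ adds to each visited pair the
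$\lambda\gamma$-discounted sum of the TD errors from that visit on. By the Markov
property its conditional mean is $d_k(\R_kQ-Q)$. Let $W_k$ be
$\alpha_k\sum_tJ_t$ minus its conditional mean.

By Assumptions 2 and 3, $\sum_k\bar\alpha_k^2\E[T_k^2|\F_k]<\infty$ a.s. This
gives convergence of the first series, and hence of $\sum_k\|U_k\|$. The second
series and $\sum_kW_ku_k$ are martingales with summable conditional variances.
\qed
\end{proof}

\begin{lemma}\label{lem:async}
Let $v^+,v^-$ be positive functions and
$N(y)=\max_{x,a}\max(y/v^+,-y/v^-)$. If
$N(\R_kQ_k-Q^\circ)\le\eta N(Q_k-Q^\circ)$ for all $k$, with fixed $Q^\circ$ and
$\eta<1$, then $Q_k\to Q^\circ$ a.s.
\end{lemma}

\begin{proof}
Put $y_k=Q_k-Q^\circ$, $b_k=1+\max_{j\le k}N(y_j)$ and $\xi_k=E_k\bar Q_k/b_k$.
By Lemma~\ref{lem:episode}, $\sum_k\xi_k$ converges. Take $l$ so large that
$\alpha_kd_k\le1$ for $k\ge l$. In each coordinate, $y_n$ is a convex combination
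of $y_l$ and the $\R_kQ_k-Q^\circ$ with $l\le k<n$, plus
\[
\sum_{k=l}^{n-1}\Big[b_k\prod_{k<j<n}(1-\alpha_jd_j)\Big]\xi_k .
\]
The bracket is nondecreasing in $k$ and at most $b_{n-1}$. By summation by parts,
this sum contributes at most $o_lb_{n-1}$ to $N(y_n)$, where $o_l$ is independent
of $n$ and tends to zero with $l$. So $N(y_n)\le N(y_l)+(\eta+o_l)b_{n-1}$.
Choosing $l$ with $\eta+o_l<1$ shows that $(b_n)$ is bounded. By Assumptions 1
and 3 the weight of $y_l$ vanishes as $n\to\infty$. Letting $n$ and then $l$ tend
to infinity gives $\limsup N(y_n)\le\eta\limsup N(y_n)$.
\qed
\end{proof}

Given $H>0$, divide time into \emph{blocks} $[k_n,k_{n+1}]$, where $k_1=1$ and
$k_{n+1}$ is the first index with $\sum_{k_n\le j<k_{n+1}}h_j\ge H$.

\begin{lemma}\label{lem:block}
Suppose that a.s.\ $(\Lambda_k)$ is bounded and the oscillation of
$(\pi_k,\mu_k,\Lambda_k)$ over the $n$th block tends to zero. For $k$ in that
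block, put $\tau=\sum_{k_n\le j<k}h_j$. Then the composition of episodes
$k_n,\dots,k-1$ differs from
\[
Q\mapsto Q^\pi+e^{-\tau\Lambda A}(Q-Q^\pi),\qquad
(\pi,\mu,\Lambda)=(\pi_{k_n},\mu_{k_n},\Lambda_{k_n}),
\]
by an affine map whose coefficients tend to zero a.s.\ as $n\to\infty$, uniformly
in $k$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the matrix with $\Gamma\bar Q=(-\Lambda A(Q-Q^\pi),0)$. Episode
$j$ multiplies $\bar Q$ by $I+h_j\Gamma+F_j$, where $F_j=E_j+o(h_j)$. By
Lemma~\ref{lem:episode}, the partial sums of the $F_j$ within a block tend to zero
uniformly. By the same lemma and $\bar\alpha_j=O(h_j)$, the sums of
$\bar\alpha_jT_j$ over blocks are bounded. So are the sums of
$\|h_j\Gamma+F_j\|$. The partial products $\Phi_k$ within a block therefore have
bounded norm and bounded total variation. Summation by parts gives
$\sum_{k_n\le j<k}F_j\Phi_j=o(1)$, and so
\[
\Phi_k=I+\sum_{k_n\le j<k}h_j\Gamma\Phi_j+o(1).
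\]
Since $h_j\to0$, the matrices $e^{\tau\Gamma}$ satisfy the same relation. The
discrete Gronwall inequality finishes the proof.
\qed
\end{proof}

\begin{proof}[of the convergence statements in Theorems 1--4]
Theorem~\ref{thm:eval}(c) follows from Lemmas~\ref{lem:weighted}
and~\ref{lem:async}. For Theorem~\ref{thm:greedy}, the hypothesis says that
$\eta<1$ in Lemma~\ref{lem:box}. Increase $\delta$ slightly if it is zero, and
apply Lemma~\ref{lem:async} with $v^+\equiv\delta$ and $v^-\equiv1$.

In the remaining cases, $(\pi_k,\mu_k,\Lambda_k)$ approaches a compact set of
triples on which $-\Lambda A$ is stable, by Lemma~\ref{lem:iff}
or~\ref{lem:kappa}. (A fixed $\mu$ is proper by Assumptions 1--2.) A compact set
of stable matrices is uniformly exponentially stable. So we can choose $H$ such
that $\|e^{-\tau\Lambda A}\|\le1/2$ on this set for all $\tau\ge H$.

Lemma~\ref{lem:block} applies. For averaged targets, this is because $\pi_k$ moves
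by at most $\sum\beta_j=o(1)$ over a block, and $\mu[\cdot]$ and $\Lambda[\cdot]$
are uniformly continuous. Thus $u_k=\|Q_k-Q^{\pi_k}\|$ satisfies
\[
u_{k_{n+1}}\le\big(\tfrac12+o(1)\big)u_{k_n}+o(1),
\]
and $u_k\le Cu_{k_n}+o(1)$ inside the block. Hence $u_k\to0$. This proves
convergence in Theorems~\ref{thm:eval}(a) and~\ref{thm:tradeoff}, and
Lemma~\ref{lem:improve} gives it in Theorem~\ref{thm:avg}.
\qed
\end{proof}

\begin{lemma}\label{lem:div}
Fix $\pi$, $\mu$ and $\nu$. Let $\alpha_k=w/k$ with $0<w<1-\lambda\gamma$, and
$\Lambda=wd$. If $-\Lambda A$ has an eigenvalue with positive real part, the
algorithm diverges.
\end{lemma}

\begin{proof}
The trajectories do not depend on $Q_1$, so $Q_k$ is a random affine function of
$Q_1$. The linear part of one step is $I-(\alpha_ke)\phi^\top$, where
$\phi^\top Q=Q(x_t,a_t)-\gamma\E_\pi Q(x_{t+1},\cdot)$. Its determinant is
$1-\phi^\top(\alpha_ke)\ge1-\bar\alpha_k/(1-\lambda\gamma)>0$.

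By Lemma~\ref{lem:block} with $h_k=1/k$ and $H=1$, the linear parts $\Psi_n$ of
the blocks converge a.s.\ to $\Psi=e^{-\Lambda A}$, and $\rho(\Psi)>1$. Split
$y=y^++y^-$ along the invariant subspaces of $\Psi$ belonging to the eigenvalues
of largest modulus and to the others. In suitable norms,
$|\Psi y^+|\ge c^+|y^+|$ and $|\Psi y^-|\le c^-|y^-|$, with $c^+>\max(1,c^-)$.
For any $\theta>0$, every matrix close enough to $\Psi$ therefore preserves the
cone
\begin{equation}\label{eq:cone}
\{y:\ |y^-|\le\theta|y^+|\}
\end{equation}
and multiplies $|y^+|$ on it by at least $(1+c^+)/2$.

So the products of the $\Psi_n$ from some block on are unbounded. The earlier
factors are invertible, so the full products are unbounded too. Almost surely,
then, the initial values with a bounded orbit form an empty set or a proper affine
subspace. Fubini's theorem gives the claim.
\qed
\end{proof}

Theorem~\ref{thm:eval}(b) follows: take $\Lambda$ from Lemma~\ref{lem:iff}, and
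let $w$ be a small multiple of $\Lambda/d$.

\section{Counterexamples}

It remains to prove the negative statements in
Theorems~\ref{thm:tradeoff}--\ref{thm:greedy}. In each example, every action
continues the episode with the same probability $p<1$. We write
$\gamma'=\gamma p$.

\medskip\noindent\textbf{Policy evaluation (Theorem~\ref{thm:tradeoff}).}
Let $\gamma G_\kappa>1$. Then $\delta>0$, and we may take $\kappa$ finite because
$G_\kappa\to G_\infty$. We use three types of action:
\[
\begin{array}{c|c|c|c|c}
\ \text{type }j\ &\ \text{mass under }\pi\ &\ \text{mass under }\mu\ &\ \text{rate }\Lambda\ &
M_j(s)\\ \hline
0&1-\delta&1-\delta&1&\ (1-\delta)(1+\lambda s)/(1+s)\ \\
1&\delta&0&1&\delta/(1+s)\\
2&0&\delta&1/\kappa&\lambda\delta\kappa s/(1+\kappa s)
\end{array}
\]
Here $M_j(s)$ is the sum of $m_s$ over the actions of type $j$. At $s=it$, the sum
$\sum_j|M_j(s)|$ equals the bracket in~\eqref{eq:G}. By continuity, there are
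$s_0$ with $\re s_0>0$ and $p\in(0,1)$ such that $\gamma'\sum_j|M_j(s_0)|=1$. For
suitable $\zeta_j$ of modulus one, $s_0$ then solves
\begin{equation}\label{eq:char}
\gamma'\sum_j\zeta_jM_j(s)=1 .
\end{equation}
The left side is not constant, as its modulus at $s=0$ is at most $\gamma'$. By
Rouch\'e's theorem, \eqref{eq:char} keeps a root $s$ with $\re s>0$ under small
changes of the $\zeta_j$. We may therefore assume that $\zeta_j=\zeta^{n_j}$ for
an $L$th root of unity $\zeta$.

Let $\X=\mathbb Z/L\mathbb Z$, and let an action of type $j$ move $x$ to $x+n_j$.
Put $z(x,a)=\zeta^{x+n_j}$ for $a$ of type $j$. Equation~\eqref{eq:char} says that
$\gamma P^{m_s}z=z$. So $s$ is an eigenvalue of $-\Lambda A$, by
Lemma~\ref{lem:reduce}.

Finally we realize $\Lambda$ through visit frequencies alone. Choose $n$ with
$p(n+3)<n$. Give each state $\lceil(1-\delta)n\rceil$ actions of type 0, one of
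type 1, and $\lceil\kappa\delta n\rceil$ of type 2, and share the mass of each
type equally. Then $\sum_a\Lambda(x,a)\le n+3$ and $\mu\le\Lambda/n$. By
translation invariance,
\[
(\Lambda^\top P^\mu)(x,a)\le p(n+3)\mu(a|x)<\Lambda(x,a),
\]
where $\Lambda^\top$ is a row vector. So there is a start distribution
$\nu^\top$ proportional to $\Lambda^\top(I-P^\mu)$. Its visit frequencies
$d^\top=\nu^\top(I-P^\mu)^{-1}$ are proportional to $\Lambda^\top$, and have
imbalance $\kappa$. Lemma~\ref{lem:div} with $w\equiv c$ completes the proof.
\qed

\medskip\noindent\textbf{Averaged targets (Theorem~\ref{thm:avg}).}
Let $\lambda\epsilon>2(1-\gamma)/\gamma$, and choose $p$ with
$\gamma'(1+\lambda\delta)>1$. Take one state, two actions, zero rewards and a
uniform start. Let $\mu[\pi]$ follow $\pi$ with probability $1-\delta$ and take
action 2 otherwise. Let $\pi_1$ take action 1. As long as $Q_k(1)>Q_k(2)$, the
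run coincides with evaluation of $\pi_1$, whatever the $\beta_k$. In that
evaluation run, for $\Lambda=(1,\ell)$,
\[
-\Lambda A=\begin{pmatrix}u-1&\ -v\\ \ell u&\ -\ell(1+v)\end{pmatrix},\qquad
u=\frac{\gamma'(1-\lambda+\lambda\delta)}{1-\lambda\gamma'}>1,\quad
v=\frac{\gamma'\lambda\delta}{1-\lambda\gamma'} .
\]
For small $\ell>0$ the eigenvalues are real and distinct. The larger one is
positive and has an eigenvector $y_0$ close to $(1,0)$. Take $\alpha_k=w/k$, with
$wd$ a small multiple of $(1,\ell)$.

For small $\theta$, we have $Q(1)-Q(2)\ge\|Q\|/2$ on the half of the
cone~\eqref{eq:cone} that contains $y_0$. The flow $e^{-\tau\Lambda A}$ preserves
this half and increases $|y^+|$. The episode maps are linear, since rewards are
zero. By Lemma~\ref{lem:block}, for any tolerance there is a deterministic $n$
such that, with probability at least $1/2$, the errors in all blocks from the
$n$th on are within that tolerance. Start the algorithm at $y_0$, with the
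stepsize sequence shifted to begin at $k_n$. For a small enough tolerance, on this
event the iterates satisfy $Q_k(1)>Q_k(2)$ forever and are unbounded, as in
Lemma~\ref{lem:div}.
\qed

\medskip\noindent\textbf{Greedy targets (Theorem~\ref{thm:greedy}).}
Let $\delta>0$ and $\lambda(1+\delta)>(1-\gamma)/\gamma$. Choose $p$ such that
$\eta=\gamma'(1+\lambda\delta)/(1-\lambda\gamma')>1$. Take a cycle of $2n+2$
states and a uniform start. There are three actions, all leading to the next
state, with rewards $0$, $-1-\delta$ and $-1$. Thus $V^*=0$ and $Q^*=r$. Let
$\pi_k$ be deterministic and greedy. Where it takes action 1, let $\mu_k$ move
mass $\delta$ to action 3. Elsewhere let $\mu_k=\pi_k$.

For a small $\sigma>0$, assign two levels to the error $y=Q-Q^*$ of each action:
\[
\begin{array}{c|c|c|c}
&\ \text{action }1\ &\ \text{action }2\ &\ \text{action }3\ \\ \hline
\text{upper level}\ &\delta&\delta+\sigma&-1+\sigma\\
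\text{lower level}\ &-1-4\sigma&\delta-\sigma&-1-\sigma
\end{array}
\]
Call a state \emph{high} if its three errors are within $\sigma/2$ of the upper
levels, and \emph{low} if they are within $\sigma/2$ of the lower levels. In a
high state action 1 is greedy, and $f=\delta(1+\lambda\delta)+O(\sigma)$
in~\eqref{eq:f}. In a low state action 2 is greedy, and
$f=-(1+\lambda\delta)+O(\sigma)$. Equation~\eqref{eq:f} reads
\[
(\R Q-Q^*)(x,a)=\gamma'\sum_{t\ge0}(\lambda\gamma')^tf(x+1+t).
\]
Suppose that $\|y\|\le2$. Up to $O(\sigma+\gamma^n)$, this sum is $\eta\delta$ if
the $n$ states after $x$ are high, and $-\eta$ if they are low. Since $\eta>1$, we
can fix $\sigma$ and $n$ so that it is at least $\delta+3\sigma$ in the first
case, and at most $-1-6\sigma$ in the second.

Start with $n+1$ consecutive high states and $n+1$ low states. To \emph{raise} a
state, treat its three pairs in turn: give that pair stepsize $c/k$ and all others
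stepsize zero, until its error reaches the upper level. \emph{Lowering} is defined
in the same way. Alternately raise the low state whose successor is high, and
lower the high state whose successor is low. Each such round rotates the
configuration by one state. If ever $\|\sum_{j\le k}E_j\bar Q_j\|>\sigma/8$,
abandon this schedule and use stepsize $c/k$ for all pairs from then on.

Until the schedule is abandoned, the noise over any time interval is at most
$\sigma/4$. The drift of the pair being moved points toward its goal, and has size
between $2\sigma\alpha_kd_k$ and $C\alpha_kd_k$. For small $c$ the latter is at
most $\sigma/4$. By induction, each move ends in finite time and overshoots by at
most $\sigma/2$, and $\|y\|\le2$ throughout. Each move covers a distance of at
least $3\sigma/2$, so the total stepsize it uses is bounded below. Assumption~3
therefore holds whether or not the schedule is abandoned. Assumptions 1 and 2 are
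clear.

Finally, $\E\sum_k(c/k)^2T_k^2=O(c^2)$. Apply Doob's inequality to the terms
$W_k\bar Q_k$, stopped at abandonment, and Markov's inequality to
$\sum_k(c/k)^2T_k^2$, which controls the terms $U_k\bar Q_k$. This shows that the
probability of abandonment tends to zero with $c$. On the complementary event,
every state is high and low infinitely often, so $(Q_k)$ does not converge.
\qed

\section{Related Work}

Table~\ref{tab} compares our conditions with those of Harutyunyan et
al.~\cite{hbsm}, to whom the algorithm, the operator~\eqref{eq:R} and the idea of
averaging the targets are due.

\subsection{Policy Evaluation}

Munos et al.~\cite{retrace} replace $\lambda$ by a trace coefficient $c(x,a)$ and
prove contraction when $c\mu\le\pi$. Chen et al.~\cite{chen} give finite-sample
bounds for $n$-step methods under the same inequality. For $c\equiv\lambda$, this
is the case $K_\theta=\gamma P^\pi$ of Theorem~\ref{thm:eval}. Tang et
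al.~\cite{tang} recover the range~\eqref{eq:old} for a distributional version of
the operator. Ok et al.~\cite{ok} obtain a larger range by truncating the return
after $n$ steps, and it tends to~\eqref{eq:old} as $n\to\infty$. These are all
contraction results, and Section~\ref{sec:ops} shows that
Theorems~\ref{thm:eval}(a) and~\ref{thm:tradeoff} cover cases where $\R$ contracts
in no norm.

Stability under every positive diagonal scaling is known as
$D$-stability~\cite{kushel}, and Lemma~\ref{lem:iff} characterizes it for the
matrix $-A$. A related matrix stability question arises for average-reward TD
learning~\cite{blaser}. Bounding a gain on the imaginary axis, and aligning phases
to show that the bound is attained, are classical ideas from robust
control~\cite{doyle}.

\subsection{Control}

Munos et al.~\cite{retrace} prove convergence in control for traces with
$c\mu\le\pi$, which are cut at exploratory actions when the target is greedy. For
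uncut traces, Kozuno et al.~\cite{kozuno} show that the exact iteration can
oscillate with $\lambda=1$ and a fixed behavior policy. They also prove
convergence of Peng's Q($\lambda$), a different operator, when the \emph{behavior}
policy is averaged. Theorem~\ref{thm:avg} combines our stability lemmas with the
two-timescale method for actor-critic algorithms~\cite{kb} and the improvement
argument of~\cite{kl}.

Separate upper and lower error bounds, as in Lemma~\ref{lem:box}, appear
in~\cite{tsitsiklis,retrace}. It is also known that nonuniform updates can make
optimistic policy iteration fail~\cite{bt,ov,ychen}. Our last counterexample uses
the same effect to locate the threshold for Q$^*$($\lambda$).

\begin{table}
\centering
\caption{Worst-case convergence conditions for Algorithm~1, with
$\chi=(1-\gamma)/\gamma$. Each bound in the last column has a matching
counterexample.}\label{tab}
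\begin{tabular}{l|l|l}
Setting & Harutyunyan et al. & This paper\\ \hline
Evaluation, steady rates & $\lambda\epsilon<\chi$ & $\lambda\epsilon\le2\chi$\\
Evaluation, imbalance at most $\kappa$ & $\lambda\epsilon<\chi$ & $\gamma G_\kappa\le1$\\
Control, averaged targets & conjectured & $\lambda\epsilon\le2\chi$\\
Control, greedy targets & $2\lambda<\chi$ & $\lambda(1+\epsilon/2)<\chi$
\end{tabular}
\end{table}

\section{Conclusion}

Whether Q$^\pi$($\lambda$) converges under all steady rates is decided by one
spectral radius, that of $\gamma P^{\max(\pi,\lambda\mu)}$. The same analysis gives
the exact $\lambda$--$\epsilon$ tradeoff for every level of imbalance, and
convergence on that range extends to control with averaged targets.

Two questions are not settled here. For evaluation with rates that are not steady,
Theorem~\ref{thm:eval}(c) is only a sufficient condition. For greedy targets, our
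counterexample uses history-dependent stepsizes, so the threshold for a single
deterministic stepsize may be larger than that of Theorem~\ref{thm:greedy}.

\begin{thebibliography}{99}

\bibitem{bt} D.~P. Bertsekas and J.~N. Tsitsiklis.
\emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

\bibitem{blaser} E.~Blaser, J.~Wang, and S.~Zhang. Almost sure convergence of
differential temporal difference learning for average reward Markov decision
processes. arXiv:2602.16629, 2026.

\bibitem{borkar} V.~S. Borkar. \emph{Stochastic Approximation: A Dynamical Systems
Viewpoint}. Cambridge University Press, 2008.

\bibitem{ychen} Y.~Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy
iteration. arXiv:2606.15978, 2026.

\bibitem{chen} Z.~Chen, S.~T. Maguluri, S.~Shakkottai, and K.~Shanmugam.
Finite-sample analysis of off-policy TD-learning via generalized Bellman
operators. arXiv:2106.12729, 2021.

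\bibitem{doyle} J.~Doyle. Analysis of feedback systems with structured
uncertainties. \emph{IEE Proceedings D}, 129(6), 1982.

\bibitem{hbsm} A.~Harutyunyan, M.~G. Bellemare, T.~Stepleton, and R.~Munos.
Q($\lambda$) with off-policy corrections. In \emph{ALT}, 2016. arXiv:1602.04951.

\bibitem{hj} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}, 2nd edition.
Cambridge University Press, 2013.

\bibitem{kl} S.~Kakade and J.~Langford. Approximately optimal approximate
reinforcement learning. In \emph{ICML}, 2002.

\bibitem{kb} V.~R. Konda and V.~S. Borkar. Actor-critic-type learning algorithms
for Markov decision processes. \emph{SIAM J. Control Optim.}, 38(1), 1999.

\bibitem{kozuno} T.~Kozuno, Y.~Tang, M.~Rowland, R.~Munos, S.~Kapturowski,
W.~Dabney, M.~Valko, and D.~Abel. Revisiting Peng's Q($\lambda$) for modern
reinforcement learning. In \emph{ICML}, 2021. arXiv:2103.00107.

\bibitem{kushel} O.~Kushel. Unifying matrix stability concepts with a view to
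applications. \emph{SIAM Review}, 61(4), 2019. arXiv:1907.07089.

\bibitem{retrace} R.~Munos, T.~Stepleton, A.~Harutyunyan, and M.~G. Bellemare.
Safe and efficient off-policy reinforcement learning. In \emph{NIPS}, 2016.
arXiv:1606.02647.

\bibitem{ok} T.~Ok, A.~Sharifi Kolarijani, P.~Mohajerin Esfahani, and
M.~A. Sharifi Kolarijani. Limiting-kernel Q($\lambda$): bridging short and long
horizons. arXiv:2609.27741, 2026.

\bibitem{ov} O.~Oliviers and G.~Vinnicombe. Exploring starts are not enough:
counterexamples and a fix for Monte Carlo exploring starts. arXiv:2606.15247,
2026.

\bibitem{tang} Y.~Tang, M.~Rowland, R.~Munos, B.~\'Avila Pires, and W.~Dabney.
Off-policy distributional Q($\lambda$): distributional RL without importance
sampling. arXiv:2402.05766, 2024.

\bibitem{tsitsiklis} J.~N. Tsitsiklis. On the convergence of optimistic policy
iteration. \emph{JMLR}, 3, 2002.

\end{thebibliography}

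\end{document}
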